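# Regularity Changes the Price of Shilling: Minimax Regret in Feedback-Manipulated Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a first-price auction with max-shilling, a losing bidder is told the larger of the real competing bid and an artificial one. Foscari, Tullii and Perchet (2026) studied this model under a weak reverse-hazard-rate condition. For a single active bid region they gave $\min\{T^{2/3},\sqrt T\gamma^{-1/4}\}$ as the minimax regret, where $\gamma$ is the probability of a low shill. We show that their upper bound can be improved polynomially, so their lower bound cannot hold under that condition. We then determine how far the improvement goes. For a bidder with $K$ possible values, the minimax regret is
$$\widetilde\Theta\big(\min\{T^{3/5},\ \sqrt T\gamma^{-1/4},\ \sqrt{KT}\}\big).$$
More generally, we characterize it up to logarithmic factors for every set of possible values. The upper bound is attained by one optimistic algorithm that does not know this set. The lower bound plants an independent decision in each of many bid regions. Under regularity, shilling has a polynomial cost only when the bidder's values are diverse.

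## 1. Introduction

A bidder in repeated first-price auctions learns about the competition from the platform's reports. A platform that inflates these reports can slow learning without changing any allocation. Foscari, Tullii and Perchet (2026), henceforth FTP, model this by *max-shilling*: after a loss, the learner sees the maximum of the real competing bid and an independent shill bid with known distribution.

FTP assume a weak reverse-hazard-rate (RHR) condition on the competing bid. Their Theorem 1 bounds the regret by $\widetilde O(\min\{T^{2/3},\rho^{1/4}\sqrt T\gamma^{-1/4}\})$, where $\rho$ counts the bid regions their algorithm keeps active. Their Theorem 2 states a matching lower bound for $\rho=1$ under the same condition. They leave the case of several regions open.

Their hard instances, however, violate the RHR condition, and we show that no other instances can take their place. The condition changes both the rate and the source of the difficulty.

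### 1.1. Contributions

We introduce a packing quantity $\Lambda_T(\mathcal V,\gamma)$ of the set $\mathcal V$ of possible values, and show that it is the minimax regret up to logarithmic factors.

1. We give an algorithm with regret $\widetilde O(\Lambda_T)$. This is always $\widetilde O(\min\{T^{3/5},\sqrt T\gamma^{-1/4}\})$, with no factor $\rho^{1/4}$ and no smoothness condition on the shill. The $T^{3/5}$ guarantee needs only win/loss feedback and holds for arbitrary value sequences.

2. We prove a lower bound $\Omega(\Lambda_T)$ on instances that satisfy the RHR condition. The construction uses many bid regions and accounts for the information that reports carry between them.

3. We identify where the lower bound stated by FTP survives. It fails for $\gamma=T^{-\alpha}$ with any $\alpha>2/5$. For $\gamma\ge T^{-2/5}$ the rate $\sqrt T\gamma^{-1/4}$ is correct, but forcing it takes $\widetilde\Omega(\gamma^{-1/2})$ distinct values.

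### 1.2. Related work

With honest losing-side reports, the minimax regret is $\widetilde\Theta(\sqrt T)$ (Han et al., 2020). With win/loss feedback and no shape restriction, it is $\widetilde\Theta(T^{2/3})$ (Kleinberg and Leighton, 2003; Balseiro et al., 2019). We borrow from Han et al. the idea that bids placed for low values supply information for high values. Our debiased report statistic comes from FTP.

The closest upper bound is due to Singla and Wang (2023), who obtain $O(\sqrt T\log T)$ regret for pricing against a Myerson-regular buyer. After a reflection, the RHR condition is Myerson regularity, so their result covers a constant value. One copy per value gives $\widetilde O(\sqrt{KT})$. Rounding a continuum of values to $K$ points then gives only $T^{2/3}$. Reaching $T^{3/5}$ requires sharing data across values.

Paes Leme et al. (2023a, 2023b) show that learning a regular distribution to Lévy distance $\varepsilon$ takes $\widetilde\Theta(\varepsilon^{-5/2})$ pricing queries. Exploring first and then committing would thus give $T^{5/7}$. Their relative flatness lemma, like convex bandit methods (Agarwal et al., 2011), is a precursor of our extrapolation step.

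The exponent $3/5$ also appears in pricing with twice-smooth demand (Wang et al., 2021; see Fan et al., 2026, for contextual models). Brüstle et al. (2026) obtain it as an upper bound for bilateral trade with regular distributions. We assume no bound on derivatives or curvature, and these works have no shilled feedback.

### 1.3. Technical challenges

Regularity bounds the winning probability at a bid by extrapolation from two suitably spaced groups of earlier bids. The learner cannot choose these groups freely, because each bid must suit the current value. We show that every long sequence of bids already contains such a configuration. Optimism can then be analyzed by counting its large errors, in the spirit of Russo and Van Roy (2013).

A report is informative only above the bid played, and an optimistic learner makes no effort to bid low. We show that near-optimal bids are ordered by value, apart from a range that extrapolation handles cheaply.

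For the lower bound, regularity forbids hiding a bump in a flat utility curve. We instead give each value its own shallow peak and move the peaks independently.

**Notation.** We write $F=F_B$ and $F_S$ for the distribution functions of the competing bid and the shill. All constants, including those in $O(\cdot)$, are absolute. A tilde hides powers of $\log T$, and $T\ge2$.

## 2. Model Setting

In round $t$ the learner sees a value $v_t$ and bids $p_t\in[0,1]$. If $p_t\ge b_t$, it wins and earns $v_t-p_t$. Otherwise it earns nothing and sees $o_t=\max\{b_t,s_t\}$. The variables $v_t\sim V$, $b_t\sim B$ and $s_t\sim S$ lie in $[0,1]$ and are independent of each other and across rounds. Put
$$u(v,p)=(v-p)F(p),\qquad u^*(v)=\max_p u(v,p),\qquad \Delta(v,p)=u^*(v)-u(v,p).$$
With $\Delta_t=\Delta(v_t,p_t)$, the regret is $R_T=\mathbb E\sum_{t\le T}\Delta_t$. We keep Assumption 1 of FTP.

**Assumption 1 (weak RHR).** The function $F$ is continuous on $[0,1]$, vanishes at $0$, and has a positive derivative on $(0,1)$. The function $\phi(p)=p+F(p)/F'(p)$ is nondecreasing on $(0,1)$.

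We call such $F$ *regular*. The learner knows $F_S$, and $F_S(0)\ge\gamma$ for a given $\gamma\in[0,1]$. This corresponds to the first half of FTP's Assumption 2, which they impose on all active intervals, starting from $[0,v]$. We do not need its second half, which bounds the increments of $F_S$.

For $\mathcal V\subseteq[0,1]$, define
$$R_T^*(\mathcal V,\gamma)=\sup_{F_S(0)\ge\gamma}\ \inf_{\text{learner}}\ \sup_{F\text{ regular},\ V\text{ on }\mathcal V}R_T .$$
We assume that $\mathcal V$ meets $[1/2,1]$. For upper bounds this costs nothing, since the point $1$ can be added to $\mathcal V$.

### 2.1. Diversity of the values

Let $a\in(0,1]$ and let $k$ be a positive integer. Call $(a,k)$ *admissible* if

- $\gamma k^2\le1$, and
- $\mathcal V\cap[a/2,a]$ contains $k$ points at mutual distances at least $ak^{3/2}/\sqrt T$.

Here $a$ is the scale of the stakes, and $k$ is the number of separate decisions that can be hidden at that scale. Define
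$$\Lambda=\Lambda_T(\mathcal V,\gamma)=\sup\{a\sqrt{kT}:(a,k)\text{ admissible}\}.$$
The pair $(1,1)$ is admissible. An admissible pair has $(k-1)k^{3/2}\le\sqrt T/2$, hence $k\le T^{1/5}$. Therefore
$$\sqrt T\le\Lambda\le\min\{T^{3/5},\ \sqrt T\gamma^{-1/4},\ \sqrt{|\mathcal V|T}\}.\tag{1}$$

## 3. Upper Bound

### 3.1. The shape of the winning probability

Regularity enters through a classical fact (see Ewerhart, 2013), proved in Appendix A.1 for completeness.

**Lemma 1.** If $F$ is regular, then $1/F$ is convex on $(0,1]$.

This locates the problem in FTP's lower bound. On their hard interval, $1/F$ equals $4(1-p)$ outside the planted cell and is strictly smaller inside it. A convex function that agrees with a line on an interval never falls below that line. Their construction is therefore a lower bound for unrestricted $F$, and not for regular $F$.

### 3.2. Overview of the algorithm

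The algorithm keeps all regular distributions that pass a family of linear tests, and bids optimistically on the grid $\mathcal G=\{0,1/n,\dots,1\}$, where $n=\lceil\sqrt T\rceil$.

For $q\ge p_s$, let
$$Y_s(q)=\mathbf 1\{p_s<b_s,\ o_s\le q\}/F_S(q).$$
Its conditional mean is $F(q)-F(p_s)$. A *test* consists of an observable $Z_s$ and its conditional mean $\mu_s(H)$ when the competing bid has distribution function $H$. There are two kinds.

- **Direct tests.** For an interval $I$ with endpoints in $\mathcal G$, possibly a single point,
$$Z_s=\lambda\mathbf 1\{p_s\in I\}\mathbf 1\{b_s\le p_s\},\qquad \mu_s(H)=\lambda\mathbf 1\{p_s\in I\}H(p_s).$$
- **Suffix tests**, omitted when $\gamma=0$. For grid points $q<r$,
$$Z_s=\lambda\gamma\mathbf 1\{p_s\le q\}(Y_s(r)-Y_s(q)),\qquad \mu_s(H)=\lambda\gamma\mathbf 1\{p_s\le q\}(H(r)-H(q)).$$

The parameter $\lambda$ takes either sign, and $|\lambda|$ ranges over the powers of two in $[2^{-8}T^{-1/2},1/2]$. Thus $|Z_s|\le1/2$. Let $L=\ln(2T\cdot\#\text{tests})=\Theta(\log T)$.

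> **Algorithm 1.** In round $t$:
>
> 1. Let $\mathcal C_t$ be the set of regular $H$ such that, for every test,
> $$\sum_{s<t}\mu_s(H)\le\sum_{s<t}(Z_s+Z_s^2)+L.$$
> 2. Let $U_t(p)=\sup_{H\in\mathcal C_t}H(p)$, with $\sup\emptyset=0$.
> 3. Bid a maximizer of $(v_t-p)U_t(p)$ over $p\in\mathcal G\cap[0,v_t]$.

When $\gamma>0$, define the nondecreasing function $\tau(q)=F(q)+1-\gamma/F_S(q)\in[0,2]$. It is used only in the analysis.

**Lemma 2.** With probability at least $1-1/T$, we have $F\in\mathcal C_t$ for all $t$, and the following hold for every $t$, every $H\in\mathcal C_t$ and every allowed $\lambda>0$. Write $D=H-F$.

(a) If an interval $I$ with endpoints in $\mathcal G$ contains $n_I\ge1$ of the bids $p_1,\dots,p_{t-1}$, then
$$\Big|\frac1{n_I}\sum_{s<t:\,p_s\in I}D(p_s)\Big|\le3\lambda\max_I F+\frac{2L}{\lambda n_I}.$$

(b) If $\gamma>0$, $q<r$ are grid points, and $n_q\ge1$ of these bids are at most $q$, then
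$$|D(r)-D(q)|\le3\lambda(\tau(r)-\tau(q))+\frac{2L}{\lambda\gamma n_q}.$$

Lemma 2 and the next theorem are proved in Appendix A.

**Theorem 1 (Upper bound).** For every regular $F$, every $F_S$ with $F_S(0)\ge\gamma$, and every value distribution on $\mathcal V$, Algorithm 1 satisfies
$$R_T=O\big(\Lambda_T(\mathcal V,\gamma)\log^{12}T\big).$$
When run with $\gamma=0$, it uses neither the reports nor $F_S$. It then has regret $O(\Lambda_T(\mathcal V,0)\log^8T)=O(T^{3/5}\log^8T)$, even if each $v_t\in\mathcal V$ is chosen adversarially from the past.

## 4. Lower Bound

The next result shows that only the logarithms in Theorem 1 can be improved, whatever the set of values.

**Theorem 2 (Multi-region lower bound).** There is an absolute constant $c>0$ with the following property. Let $S=0$ with probability $\gamma$ and $S=1$ otherwise. For every admissible $(a,k)$ there is a distribution $V$ on $k$ points of $\mathcal V$ such that every learner, even one that knows $V$ and $F_S$, has
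$$R_T\ge c\,a\sqrt{kT}$$
for some regular $F$.

*Sketch of proof.* Appendix B gives the complete argument. Take $a=1$ and $k$ values at distances at least $\delta=k^{3/2}/\sqrt T$. Assign to each value a bid cell of width $h\asymp1/k$, across which $\phi$ rises through that value by an amount of order $\delta$. This leaves room to perturb $F$ by $\theta\asymp\delta h\asymp\sqrt{k/T}$ inside each cell while keeping $\phi$ monotone. An unknown sign moves the optimal bid to the left or right of the cell's center. The wrong side costs order $\theta$.

A win/loss outcome is informative about at most one sign, so the outcomes contribute divergence $O(T\theta^2/k)$ to the average sign. An unshilled report may be informative about all signs. Even if every such report reveals $b_t$, the reports contribute only $O(T\gamma k\theta^2)$ per sign. Since $\gamma k^2\le1$, both terms are small constants. Assouad's method (see Tsybakov, 2009) then gives regret $\Omega(T\theta)$.

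**Corollary 3.** For all $\mathcal V$ and $\gamma$, we have $R_T^*(\mathcal V,\gamma)=\widetilde\Theta(\Lambda_T(\mathcal V,\gamma))$. In particular:

| Possible values | Minimax regret, up to logarithms |
|---|---|
| all of $[0,1]$ | $\min\{T^{3/5},\sqrt T\gamma^{-1/4}\}$ |
| the worst set of $K$ values | $\min\{T^{3/5},\sqrt T\gamma^{-1/4},\sqrt{KT}\}$ |
| $[1-w,1]$, with $0\le w\le1/2$ | $\min\{\sqrt T+w^{1/5}T^{3/5},\sqrt T\gamma^{-1/4}\}$ |

*Proof.* The first claim combines Theorems 1 and 2. For the first two rows, (1) gives the upper bounds. For the lower bounds, take $a=1$ and $k=\max\{1,\lfloor\min\{T^{1/5}/2,\gamma^{-1/2},K\}\rfloor\}$ equally spaced points of $[1/2,1]$, with $K=\infty$ in the first row.

In the last row, an admissible pair has $a\ge1/2$, and either $k=1$ or $k^{5/2}\le4w\sqrt T$. Conversely, $(1,k)$ is admissible whenever $k^{5/2}\le w\sqrt T$ and $\gamma k^2\le1$. ∎

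## 5. Conclusion

Under the weak RHR condition, the cost of max-shilling is governed by the number of distinguishable values, capped at $\gamma^{-1/2}$ and at $T^{1/5}$. In the worst case, reports begin to help at $\gamma\asymp T^{-2/5}$.

We have not optimized the logarithmic factors, and we make no claim about the running time of Algorithm 1. Our characterization is worst-case over value distributions on a given set. The optimal regret for each fixed value distribution is not determined here.

## References

- A. Agarwal, D. Foster, D. Hsu, S. Kakade, A. Rakhlin (2011). Stochastic convex optimization with bandit feedback. *NeurIPS*.
- S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni, J. Schneider (2019). Contextual bandits with cross-learning. *NeurIPS*; arXiv:1809.09582.
- J. Brüstle, S. Di Gregorio, F. Fusco, S. Leonardi (2026). Regret bounds for profit maximization in bilateral trade: learning the best posted-price mechanism. arXiv:2611.08173.
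- C. Ewerhart (2013). Regular type distributions in mechanism design and ρ-concavity. *Economic Theory*.
- Y. Fan, Y. Han, J. Lv, X. Xu, Z. Zhou (2026). Harnessing unimodality in semiparametric contextual pricing via oracle price map learning. arXiv:2605.15411.
- L. Foscari, M. Tullii, V. Perchet (2026). Do not trust the auctioneer: learning to bid in feedback-manipulated auctions. arXiv:2605.22438.
- Y. Han, Z. Zhou, T. Weissman (2020). Optimal no-regret learning in repeated first-price auctions. arXiv:2003.09795.
- R. Kleinberg, T. Leighton (2003). The value of knowing a demand curve. *FOCS*.
- R. Paes Leme, B. Sivan, Y. Teng, P. Worah (2023a). Pricing query complexity of revenue maximization. *SODA*; arXiv:2111.03158.
- R. Paes Leme, B. Sivan, Y. Teng, P. Worah (2023b). Description complexity of regular distributions. *EC*.
- D. Russo, B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
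- S. Singla, Y. Wang (2023). Bandit sequential posted pricing via half-concavity. arXiv:2312.12794.
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- Y. Wang, B. Chen, D. Simchi-Levi (2021). Multimodal dynamic pricing. *Management Science*.

## Appendix A. Proofs of Section 3

### A.1. Proof of Lemma 1

For every real $v$,
$$\frac{d}{dp}\big[(v-p)F(p)\big]=F'(p)(v-\phi(p)).\tag{2}$$
Fix $p_0\in(0,1)$ and take $v=\phi(p_0)>p_0$. By (2), $p_0$ maximizes $(v-p)F(p)$. Hence
$$\frac1{F(p)}\ge\frac{v-p}{(v-p_0)F(p_0)},$$
with equality at $p_0$. So $1/F$ has a supporting line at every point of $(0,1)$. It is therefore convex there, and on $(0,1]$ by continuity. ∎

### A.2. Proof of Lemma 2

Let $\mathbb E_s$ denote expectation given the past, $v_s$ and $p_s$. For $|x|\le1/2$ we have $e^{-x-x^2}\le1-x$ and $e^{x+x^2}\le1+x+3x^2$. So for each test, both
$$\exp\sum_{s<t}\big(\mu_s(F)-Z_s-Z_s^2\big)\quad\text{and}\quad\exp\sum_{s<t}\big(Z_s+Z_s^2-\mu_s(F)-3\mathbb E_sZ_s^2\big)$$
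are supermartingales. By Ville's inequality and a union bound, all of them stay below $e^L$ with probability at least $1-1/T$.

The first family gives $F\in\mathcal C_t$. The second gives, for $H\in\mathcal C_t$,
$$\sum_{s<t}\big(\mu_s(H)-\mu_s(F)\big)\le3\sum_{s<t}\mathbb E_sZ_s^2+2L.$$
Applying this to the direct tests with $\pm\lambda$ proves (a).

For (b), let $p_s\le q<r$. The event defining $Y_s(q)$ has probability $F_S(q)(F(q)-F(p_s))$ and is contained in the event defining $Y_s(r)$. Expanding the square gives
$$\mathbb E_s(Y_s(r)-Y_s(q))^2=\frac{F(r)-F(q)}{F_S(r)}+\big(F(q)-F(p_s)\big)\Big(\frac1{F_S(q)}-\frac1{F_S(r)}\Big)\le\frac{\tau(r)-\tau(q)}\gamma.$$
The suffix tests with $\pm\lambda$ now give (b). ∎

### A.3. Proof of Theorem 1

**The good event.** Independence of the values is used only through the following property. With probability at least $1-1/T$, for all $j\le T$ and all intervals $E$,
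$$\#\{t\le2j:v_t\in E\}\le8\,\#\{t\le j:v_t\in E\}+O(L).\tag{3}$$

To see this, write $v_t$ as a nondecreasing function of a uniform variable. The preimage of $E$ is an interval. It lies between two intervals with endpoints in $T^{-1}\mathbb Z$ whose lengths differ by at most $2/T$. By Chernoff and union bounds, every such interval of length $x$ contains between $ix/2-O(L)$ and $2ix+O(L)$ of the first $i$ uniform variables, for all $i\le2T$. This gives (3).

We work on the events of Lemma 2 and (3). Their complements add at most $2$ to $R_T$. Let $\mathcal R=\sum_t\Delta_t$.

**Optimism.** Rounds with $\Delta_t\le4\Lambda/T$ contribute at most $4\Lambda$. Consider any other round. By (1), it has $\Delta_t>4T^{-1/2}$.

Some bid in $\mathcal G\cap[0,v_t]$ has gap at most $T^{-1/2}$: round an optimal bid upward, and use $0$ if the result exceeds $v_t$. Since $U_t\ge F$, the bidding rule gives $(v_t-p_t)U_t(p_t)\ge u^*(v_t)-T^{-1/2}$. Thus some $H_t\in\mathcal C_t$ satisfies
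$$(v_t-p_t)D_t(p_t)\ge\Delta_t/2,\qquad\text{where }D_t=H_t-F.$$
In particular $0<p_t<v_t$. Choose powers of two $d,a,m$ with
$$d<\Delta_t\le2d,\qquad a/2<v_t\le a,\qquad m/2<v_t-p_t\le m,$$
and put $\eta=d/(2m)$ and $\varepsilon=d/(2a)$. Then
$$d\ge2\Lambda/T,\qquad T^{-1/2}\le\varepsilon\le\eta\le D_t(p_t)\le1.\tag{4}$$
Each of $d,a,m$ lies in $[T^{-1/2},1]$, so each takes $O(L)$ values.

**Bids that rarely win.** Suppose $F(p_t)\le\eta$. Lemma 2(a) with $I=\{p_t\}$ and $\lambda=1/8$ shows that $p_t$ was played at most $26L/\eta$ times before. For fixed $d$, $m$ and grid point, such rounds therefore cost $O(dL/\eta)=O(L)$. Their total cost is $O(L^3\sqrt T)$.

**Classes.** For each remaining round, choose the power of two $f$ with $f<F(p_t)\le2f$. Since $\eta$ is a power of two, $f\ge\eta$. A *class* $\mathcal T$ is the set of remaining rounds with given $(d,a,m,f)$. There are $O(L^4)$ classes.

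Fix a class and let $N=\lceil2^{16}L/\varepsilon^2\rceil$. The next two lemmas, proved in Appendix A.4, bound its size.

**Lemma 3.** If $\mathcal V\cap[a/2,a]$ can be covered by $j$ intervals of length $\delta$, then
$$|\mathcal T|=O\big(NL^3\sqrt{j^2+j\delta/d}\big).$$

**Lemma 4.** Let $k\ge2$ be an integer with $\gamma k^2\ge1$ and $k\varepsilon\le1$. For every $Q\ge1$,
$$|\mathcal T|=O\Big(kNL^4\sqrt Q+\frac{L\mathcal R}{Qd}\Big).$$

Let $k$ be the least integer with $a\sqrt{kT}>\Lambda$. Then $(a,k)$ is not admissible. Also $k\ge2$ by (1), so $a^2kT\le2\Lambda^2$. With (4), this gives
$$a\sqrt{k/T}\le d,\qquad dkN=O(La^2k/d)=O(L\Lambda).\tag{5}$$
There are three cases.

1. If $k\varepsilon>1$, apply Lemma 3 with one interval of length $a$. Since $a/d<k$, we get $|\mathcal T|=O(kNL^3)$.
2. If $\gamma k^2\le1$, the packing condition in the definition of admissibility must fail. A maximal separated set then yields a cover by fewer than $k$ intervals of length $2ak^{3/2}/\sqrt T\le2kd$. Lemma 3 again gives $|\mathcal T|=O(kNL^3)$.
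3. Otherwise Lemma 4 applies.

Each round of the class costs at most $2d$. Using (5) and summing over classes,
$$\mathcal R\le C\Lambda L^9\sqrt Q+CL^5\mathcal R/Q$$
for an absolute constant $C\ge1$. Taking $Q=2CL^5$ gives $\mathcal R=O(\Lambda L^{12})$.

If $\gamma=0$, the third case never occurs and $\mathcal R=O(\Lambda L^8)$. Property (3) is used only in Lemma 4, so this bound also holds for adversarial values. ∎

### A.4. Proofs of auxiliary lemmas

Fix a class $\mathcal T$ and a round $t\in\mathcal T$. Suppose an interval $I$ with grid endpoints contains at least $N$ bids made before round $t$. By Lemma 2(a) with $\lambda=\varepsilon/256$, the average of $D_t$ over those bids is at most $5\varepsilon/256$ in absolute value. Hence
$$\max_{I\cap\mathcal G}D_t\ge-\varepsilon/40,\qquad\min_{I\cap\mathcal G}D_t\le\varepsilon/40.\tag{6}$$

We also use the exchange inequality
$$\Delta(v,q)\le\Delta(v,p)+\Delta(v',q)+(v'-v)(F(q)-F(p)).\tag{7}$$
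It holds because $u(v,p)-u(v,q)=u(v',p)-u(v',q)+(v'-v)(F(q)-F(p))$.

**Lemma 5 (Extrapolation configurations).** Let $J=1+\lfloor\log_2n\rfloor$. Every sequence of at least $13NJ^2$ grid points has a term $p$ and two intervals $A,A'$ such that:

- each interval has terms of the sequence as endpoints and contains at least $N$ terms preceding $p$;
- for all $x\in A$ and $y\in A'$, there is $\xi\in[0,1]$ with $p=y+\xi(y-x)$.

*Proof.* If some point occurs $N+1$ times, take $A=A'$ to be that point and $p$ to be its last occurrence. Assume this does not happen.

For a batch of $2N$ terms, call its $N$-th smallest term the median. Its *lower half* is the convex hull of its terms that are at most the median. Its *upper half* is the convex hull of those that are at least the median. Each half contains at least $N$ terms.

The first $2N$ terms form batch 1, with median $z_1$. At least $10NJ^2$ later terms differ from $z_1$. Sort them by their side of $z_1$ and the dyadic scale of their distance from it. After reflecting if necessary, at least $5NJ$ of them lie in one interval $[z_1+h,z_1+2h)$. Keep only these terms.

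The first $2N$ kept terms form batch 2, with median $z_2$. Suppose a later kept term $p$ is at least $z_2$. Take $A$ and $A'$ to be the lower halves of batches 1 and 2. Then $0\le p-y<h\le y-x$, as required.

Otherwise at least $3NJ$ later kept terms lie below $z_2$, and at least $3N$ of them lie in one interval $(z_2-2h',z_2-h']$. The first $2N$ of these form batch 3, with median $z_3$. Let $p$ be the next one.

If $p\ge z_3$, use the lower halves of batches 1 and 3, as before. If $p<z_3$, take $A$ and $A'$ to be the upper halves of batches 2 and 3. Then $0\le y-p<h'\le x-y$. ∎

Put $\zeta=\eta/(40f^2)$. Call an interval *flat* if some affine function $\ell$ satisfies $0\le1/F-\ell\le\zeta$ on it.

**Lemma 6.** A flat interval contains the bids of $O(NL^2)$ rounds of $\mathcal T$.

*Proof.* Suppose it contains the bids of $13NJ^2$ such rounds. Apply Lemma 5 to these bids in time order, obtaining $p=p_t$, $A$ and $A'$. Write $H=H_t$.

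By (6), there are $x\in A$ and $y\in A'$ with
$$H(x)\ge F(x)-\eta/40,\qquad H(y)\le F(y)+\eta/40.$$
Both points lie between bids of the class, so $F(x),F(y)>f\ge\eta$. Hence
$$1/H(x)\le1/F(x)+2\zeta,\qquad 1/H(y)\ge1/F(y)-\zeta.$$
The function $g=1/H-\ell$ is convex by Lemma 1, with $g(x)\le3\zeta$ and $g(y)\ge-\zeta$. Therefore
$$g(p)\ge(1+\xi)g(y)-\xi g(x)\ge-5\zeta.$$
On the other hand, $H(p)\ge F(p)+\eta$ by (4), so
$$g(p)\le\zeta-\frac{\eta}{F(p)(F(p)+\eta)}\le\zeta-\frac{\eta}{6f^2}=-\frac{17}3\zeta.$$
This is a contradiction. ∎

**Lemma 7.** Let $t\in\mathcal T$ and let $q\ge p_t$ be a grid point. The number of rounds of $\mathcal T$ with bids in $[p_t,q]$ is
$$O\big(NL^3\sqrt{1+\Delta(v_t,q)/d}\big).$$

*Proof.* The function
$$g(p)=\frac1{F(p)}-\frac{v_t-p}{u^*(v_t)}=\frac{\Delta(v_t,p)}{F(p)\,u^*(v_t)}$$
is convex and nonnegative. We have $u^*(v_t)\ge u(v_t,p_t)\ge mf/2$. Bounding $g$ at the two endpoints shows that, on $[p_t,q]$,
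$$g\le M:=\frac{2(2d+\Delta(v_t,q))}{mf^2}=160\,\zeta\Big(2+\frac{\Delta(v_t,q)}d\Big).$$

Each endpoint is a flat interval by itself. Sort the other grid points of $[p_t,q]$ by their nearer endpoint and the dyadic scale $h$ of their distance from it. This covers them by $O(L)$ intervals, each of length at most its scale $h$ and at distance at least $h$ from both endpoints.

On such an interval, $g'$ is monotone and $|g'|\le M/h$. Let $i=\lceil\sqrt{M/\zeta}\rceil$. Cut the interval into $O(i)$ pieces of length at most $h/i$, on each of which $g'$ varies by at most $M/(hi)$. On each piece, $g$ exceeds its tangent at any point of the piece by at most $M/i^2\le\zeta$. Since $1/F-g$ is affine, each piece is flat. Apply Lemma 6 to these $O(Li)$ flat intervals. ∎

**Proof of Lemma 3.** Label each round of $\mathcal T$ by a covering interval that contains its value. Repeat the following step until no round remains. Take a remaining round $t$ with the lowest bid. Among remaining rounds with the same label, take $t'$ with the highest bid. Remove all rounds with bids in $[p_t,p_{t'}]$.

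Each step exhausts a label, so there are at most $j$ steps. The removed bid intervals are disjoint, so the increments $w_i=F(p_{t'})-F(p_t)$ sum to at most $1$. By (7), $\Delta(v_t,p_{t'})\le4d+\delta w_i$. Lemma 7 and the Cauchy–Schwarz inequality give
$$|\mathcal T|=O\Big(NL^3\sum_i\sqrt{5+\delta w_i/d}\Big)=O\big(NL^3\sqrt{j^2+j\delta/d}\big).\qquad∎$$

**Proof of Lemma 4.** Call a round $s$ *accurate* if $\Delta_s\le Qd$. At most $n_Q=\mathcal R/(Qd)$ rounds are inaccurate. The rounds after the first split into $O(L)$ epochs $(j,2j]$, with $j$ a power of two. It suffices to show that each epoch contains $O(kNL^3\sqrt Q+n_Q)$ rounds of $\mathcal T$.

If fewer than $kN$ of the first $j$ rounds are accurate, the epoch has at most $kN+n_Q$ rounds. Otherwise let $\mathcal S$ consist of $kN$ accurate rounds $s\le j$ with the smallest values. Let $z$ be their largest value, and let $q=p_{s^*}$, with $s^*\in\mathcal S$, be their largest bid. Divide the rounds of $\mathcal T$ in the epoch into three groups.

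*Rounds with $v_t<z$.* At most $kN+n_Q$ of the first $j$ rounds have value below $z$. By (3), this group has size $O(kN+n_Q)$.

*Rounds with $v_t\ge z$ and $p_t<q$.* Let $t$ have the lowest bid in this group. Since $v_{s^*}\le v_t$, inequality (7) gives $\Delta(v_t,q)\le\Delta_t+\Delta_{s^*}\le(2+Q)d$. By Lemma 7, the group has size $O(NL^3\sqrt Q)$.

*Rounds with $v_t\ge z$ and $p_t\ge q$.* Sort these rounds into at most $2k+1$ cells according to $\lfloor k\tau(p_t)\rfloor$. Suppose a cell holds more than $N$ of them, and let $t$ be the last. By (6), the convex hull of the other bids in the cell contains a grid point $y$ with $D_t(y)\le\varepsilon/40$.

We have $|\tau(y)-\tau(p_t)|\le1/k$, and the $kN$ bids of $\mathcal S$ are all at most $\min\{y,p_t\}$. Let $\lambda$ be the power of two in $(k\varepsilon/512,k\varepsilon/256]$. It is allowed because $k\ge2$ and $k\varepsilon\le1$. Lemma 2(b) gives
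$$|D_t(p_t)-D_t(y)|\le\frac{3\varepsilon}{256}+\frac{1024L}{\varepsilon\gamma k^2N}\le\frac{7\varepsilon}{256}.$$
Thus $D_t(p_t)<\varepsilon$, contradicting (4). So this group has at most $(2k+1)N$ rounds. ∎

## Appendix B. Proofs of Section 4

### B.1. Proof of Theorem 2

Let $z_1<\dots<z_k$ be points of $\mathcal V\cap[a/2,a]$ with gaps at least $\delta=ak^{3/2}/\sqrt T$, and let $V$ be uniform on them. Note that $\delta\le a$, also when $k=1$. Set
$$h=\frac a{32k},\qquad\kappa=\frac{\delta}{a^2h},\qquad\beta=\frac1{100},\qquad\theta=\beta\kappa h^2=\frac\beta{32}\sqrt{\frac kT}.$$
Let $c_j=a/8+(4j-2)h$ and $I_j=[c_j-h,c_j+h]$ for $1\le j\le k$. These cells are disjoint and lie in $(a/8,a/4)$.

**The baseline.** Define
$$\phi_0(p)=\begin{cases}2p,&p\in[0,a/8],\\ z_j+\delta(p-c_j)/(8h),&p\in I_j,\\ 2,&p\in[a/4,1],\end{cases}$$
and interpolate linearly on the remaining intervals. This function is continuous and nondecreasing. Checking its breakpoints shows that $\phi_0(p)-p\ge a/8$ on $[a/8,a/4]$. Put
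$$r_0(p)=\frac1{\phi_0(p)-p},\qquad F_0(p)=\exp\Big(-\int_p^1r_0(q)\,dq\Big).$$
Then $F_0$ is proportional to $p$ on $[0,a/8]$ and equals $1/(2-p)$ on $[a/4,1]$. It is regular, with $\phi=\phi_0$. Since $\int_{a/8}^{a/4}r_0\le1$, we have
$$\frac16\le F_0\le\frac47\ \text{ on }[a/8,a/4],\qquad\frac8{9a}\le r_0\le\frac8a\ \text{ on each }I_j.\tag{8}$$

**The perturbations.** Let $\psi(x)=x(1-x^2)^2$ on $[-1,1]$. It is odd, $\psi'(0)=1$, and both $\psi$ and $\psi'$ vanish at $\pm1$. Also $|\psi|,|\psi'|\le1$ and $|\psi''|\le8$. For $\sigma\in\{-1,1\}^k$, set
$$F_\sigma(p)=F_0(p)\exp\Big(\sigma_j\theta\,\psi\Big(\frac{p-c_j}h\Big)\Big)\quad\text{on }I_j,$$
and $F_\sigma=F_0$ elsewhere.

The function $r_\sigma=F_\sigma'/F_\sigma$ is continuous on $(0,1)$. Inside a cell,
$$|r_\sigma-r_0|\le\theta/h=\beta\kappa h\le\beta/a,\qquad|r_\sigma'-r_0'|\le8\beta\kappa.$$
So $1/(2a)\le r_\sigma\le9/a$ there. Hence $F_\sigma$ is a continuous distribution function with positive density. By monotonicity, it lies in $[1/6,4/7]$ on the cells.

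It remains to check that $\phi_\sigma=p+1/r_\sigma$ is nondecreasing. This function is continuous and equals $\phi_0$ off the cells. Inside a cell, its derivative has the sign of $r_\sigma^2-r_\sigma'$. By (8) and $h\le a/32$,
$$r_0^2-r_0'=r_0^2\phi_0'\ge\frac{8\kappa}{81},\qquad r_\sigma^2\ge r_0^2-2r_0\beta\kappa h\ge r_0^2-\frac{\beta\kappa}2.$$
Thus $r_\sigma^2-r_\sigma'\ge(8/81-17\beta/2)\kappa>0$. Every $F_\sigma$ is regular.

**The cost of the wrong side.** Write $u_\sigma$ and $u_0$ for the utilities under $F_\sigma$ and $F_0$. Call a bid $p$ *wrong* for $z_j$ if $\sigma_j(p-c_j)\le0$.

If $\sigma_j=1$, then $r_\sigma(c_j)>r_0(c_j)$, so $\phi_\sigma(c_j)<z_j$. By (2), $u_\sigma(z_j,\cdot)$ is then nondecreasing on $[0,c_j]$. If $\sigma_j=-1$, it is likewise nonincreasing on $[c_j,1]$. So a wrong bid earns at most
$$\bar u:=u_\sigma(z_j,c_j)=u_0(z_j,c_j),$$
and $\bar u\ge(a/4)(1/6)=a/24$.

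On $I_j$,
$$|\partial_p\log u_0(z_j,p)|=\frac{|z_j-\phi_0(p)|}{(\phi_0(p)-p)(z_j-p)}\le4\kappa|p-c_j|.$$
Take $x=\beta/8$ and $p=c_j+\sigma_jxh$. Since $\psi(x)\ge x/2$,
$$\log\frac{u_\sigma(z_j,p)}{\bar u}\ge\frac{\theta x}2-2\kappa x^2h^2=\frac{\beta\theta}{32}.$$
Every wrong bid therefore has gap at least $\omega=a\beta\theta/768$.

**Information.** Let $\sigma^j$ be $\sigma$ with its $j$-th sign flipped. The functions $F_\sigma$ and $F_{\sigma^j}$ agree outside $I_j$ and differ by at most $2\theta$ inside it. We bound each Kullback–Leibler divergence by the corresponding $\chi^2$-divergence.

When $s_t=1$, the feedback is determined by the win/loss outcome. Its divergence at bid $p$ is at most
$$\frac{4\theta^2}{5/36}\mathbf 1\{p\in I_j\}\le30\,\theta^2\mathbf 1\{p\in I_j\}.$$

When $s_t=0$, the feedback is determined by $b_t$. On $I_j$, the two densities are at least $1/(12a)$ and differ by at most $2\theta/h+18\theta/a\le3\theta/h$. Hence
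$$\mathrm{KL}(F_\sigma\|F_{\sigma^j})\le2h\cdot12a\cdot(3\theta/h)^2=6912\,k\theta^2.$$

Fix a learner. Let $P_\sigma$ be the law of its transcript, and let $N_j$ count its bids in $I_j$. Revealing $s_t$ can only increase divergence, so the chain rule gives
$$\mathrm{KL}(P_\sigma\|P_{\sigma^j})\le30\,\theta^2\,\mathbb E_\sigma N_j+6912\,\gamma kT\theta^2.$$
Since $\sum_jN_j\le T$ and $\gamma k\le1/k$, every $\sigma$ satisfies
$$\frac1k\sum_j\mathrm{KL}(P_\sigma\|P_{\sigma^j})\le\frac{6942\,T\theta^2}k\le7\beta^2.$$
By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(P_\sigma,P_{\sigma^j})$ over $\sigma$ and $j$ is at most $1/2$.

**From testing to regret.** The value $v_t$ is independent of the history before round $t$. Given $v_t=z_j$, every bid is wrong under at least one of $\sigma$ and $\sigma^j$. The two conditional probabilities of a wrong bid therefore sum to at least $1-\mathrm{TV}(P_\sigma,P_{\sigma^j})$.

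Averaging over $\sigma$ and $j$, each round has a wrong bid with probability at least $1/4$. Some $\sigma$ therefore has
$$R_T\ge\frac{\omega T}4=\frac{\beta^2}{4\cdot768\cdot32}\;a\sqrt{kT}.\qquad∎$$
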